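# TiltFlip: Stable Label Flipping for Individual Fairness

Claude

*Autonomous unpublished manuscript*

## Abstract

Label flipping repairs a training set so that similar individuals receive similar labels. We ask whether the repair can obey the same principle: *can similar datasets be given similar repairs?* For iFlipper, correcting one input label can change all $n$ output labels.

We show that the answer depends on how the violation limit is enforced. If it must hold in every run, there is a constant $\varepsilon_0>0$ such that every $(1+\varepsilon_0)$-approximate repair changes $\Omega(n)$ labels after a single correction in the worst case. This holds even with randomness and unlimited time. If the limit must hold in expectation, a polynomial-time algorithm is $(1+\varepsilon)$-approximate and changes only $O(1/\varepsilon)$ labels in expectation per correction, on every similarity graph. This bound is optimal. It extends to real-valued labels, where the repair is deterministic and always meets the limit, and it fails for three classes.

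## 1 Introduction

Individual fairness [7] requires comparable outcomes for comparable people. Zhang, Tae, Park, Chu and Whang [25] pursue it by editing the training labels. Their system, iFlipper, flips few labels while bringing the total weight of disagreeing similar pairs within a limit $m$.

Labels get audited, appealed and corrected, and then the repair is run again. One person's correction should not overturn the labels of thousands of others. Neither should one label planted by an attacker.

A small example shows that this can happen. Take $n=2j+1$ applicants with a connected similarity graph, and set $m=0$. Everyone must receive the same label, so both the optimal repair and iFlipper follow the majority. If $j$ applicants are labeled 1 and one more label is corrected to 1, all $n$ repaired labels change.

We measure this effect by *sensitivity* [22]: the expected number of output labels that change per changed input label. To our knowledge, it has not been studied for label flipping. The table gives our worst-case bounds.

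| Labels | Limit on total error | Factor over optimal flips | Sensitivity |
|---|---|---|---|
| binary | $m$, in expectation | $1+\varepsilon$ | $\Theta(1/\varepsilon)$ |
| binary | $m$, always | $1+\varepsilon_0$ | $\Theta(n)$ |
| binary | $m$, always | any constant $\rho$ | $\Omega((\log n)/\rho)$ |
| binary | $(1+\gamma)m$, always | $(1+\varepsilon)(1+1/\gamma)$ | $O(1/(\varepsilon\gamma))$ |
| real | $m$, always | $1+\varepsilon$ | $O(1/\varepsilon)$ |
| three classes | $m$, in expectation | any constant | $\Theta(n)$ |

Our algorithm, TiltFlip, makes two random choices and returns a minimum cut. The first choice makes one direction of flipping slightly cheaper than the other. The second draws a Lagrange multiplier uniformly from the interval on which the dual function is nearly maximal. The dual takes equal values at the two ends of this interval, so its derivative averages to zero. That derivative is the error minus $m$, so the limit is met exactly in expectation.

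The results appear in this order.

- We define the problem and show that strict enforcement rules out stability (Section 2).
- We present TiltFlip and prove its guarantees (Section 3).
- We treat regression and multiple classes (Section 4).

## 2 Problem Definition

### 2.1 Preliminaries

Fix a symmetric nonnegative similarity matrix $W$ on $n$ examples and a limit $m\ge0$. Write $\|\cdot\|$ for the $\ell_1$ norm. The *total error* of $u\in[0,1]^n$ is
$$\mathrm{Err}(u)=\sum_{i<j}W_{ij}|u_i-u_j|,$$
and $u$ is *feasible* if $\mathrm{Err}(u)\le m$.

Let $\mathrm{OPT}(y)$ be the distance from a binary input $y$ to the feasible points of $\{0,1\}^n$. Let $\mathrm{LP}(y)$ be the distance from $y$ to the feasible points of $[0,1]^n$. These are the values of the integer and linear programs of [25], and $\mathrm{LP}\le\mathrm{OPT}$.

**Definition 1 (Repair).** A repair $R$ maps a labeling $y$ and a random seed to a labeling $R(y)$. It is *$\rho$-approximate* if $\mathbb E\|R(y)-y\|\le\rho\,\mathrm{OPT}(y)$ for all $y$. It is *strict* if its output is always feasible. Labelings are binary unless stated otherwise.

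**Definition 2 (Sensitivity).** The sensitivity of $R$ is the least $L$ such that $\mathbb E\|R(y)-R(y')\|\le L\|y-y'\|$ for all $y,y'$, where the two runs share their seed.

Our lower bounds also hold if each pair of runs is coupled in the most favorable way, that is, for earth mover's distance.

### 2.2 Stable Label Flipping Problem

We seek a repair with few flips whose sensitivity does not depend on $n$, $W$ or $m$. No strict repair achieves this, whatever its running time.

**Theorem 1.** *There are constants $\varepsilon_0,c>0$ with the following properties.*

1. *For all large $n$, there is a pair $(W,m)$ on which every strict $(1+\varepsilon_0)$-approximate repair has sensitivity at least $cn$.*
2. *For each $\rho\ge1$ and infinitely many $n$, there is a pair on which every strict $\rho$-approximate repair has sensitivity at least $c(\log n)/\rho$.*
3. *For infinitely many $n$, there is a pair on which every strict repair that leaves feasible inputs unchanged has sensitivity at least $c\sqrt{\log n}$.*

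Appendices A–C contain the proof. We build instances whose good repairs form far-apart clusters, each of which suits an exponentially small fraction of the inputs. Isoperimetry then forces frequent jumps between clusters.

### 2.3 Baseline Algorithms

**Exact solver and iFlipper.** Both have sensitivity $n$ on the example of Section 1.

**Randomized rounding.** Zhang et al. show that the LP has an optimum with values in $\{0,\alpha,1\}$. Rounding all the $\alpha$'s up together with probability $\alpha$, and down otherwise, meets the limit in expectation. In the example, however, the LP optimum is unique and integral, so the sensitivity is again $n$. Some optimality must be given up.

**Lemma 2.** *Let the graph be connected, $m=0$ and $\varepsilon\le1/2$. Every $(1+\varepsilon)$-approximate repair that meets the limit in expectation has sensitivity at least $n/(4\varepsilon n+4)$.*

*Proof.* The output is almost surely all zeros or all ones. Let $t$ be the least positive integer with $t\ge2\varepsilon n$ and $t\equiv n\pmod 2$, and let $j=(n-t)/2$.

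Suppose an input with $j$ ones yields all ones with probability $g$. Then $j+tg\le(1+\varepsilon)j$, so $g\le1/4$. By symmetry, adding $t$ more ones raises this probability to at least $3/4$. Hence $Lt\ge n/2$, and $t\le2\varepsilon n+2$. ∎

## 3 TiltFlip

We first stabilize the problem for a fixed multiplier (Section 3.1). We then choose the multiplier to meet the limit (Section 3.2) and show that this choice is stable too (Section 3.3). Throughout this section, inputs may lie anywhere in $[0,1]^n$.

### 3.1 From a Limit to a Tilted Penalty

Fix $0<\eta\le1/3$. Draw one number $h$, the *tilt*, uniformly from $[-\eta,\eta]$. For $\lambda\ge0$ define
$$c_h(u)=\|u-y\|-h\sum_i(u_i-y_i),\qquad \Phi_y(u)=c_h(u)+\lambda\,\mathrm{Err}(u).$$
Raising a label costs $1-h$ per unit and lowering it costs $1+h$. Therefore
$$(1-\eta)\|u-y\|\le c_h(u)\le(1+\eta)\|u-y\|.\tag{1}$$

Write $\wedge$ and $\vee$ for coordinatewise minimum and maximum. Checking term by term gives submodularity:
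$$\Phi_y(u\wedge v)+\Phi_y(u\vee v)\le\Phi_y(u)+\Phi_y(v).\tag{2}$$
The minimizers over $[0,1]^n$ thus form a compact lattice. Let $u_y(\lambda,h)$ be the least one.

For binary $y$ we have $\Phi_y(u)=\int_0^1\Phi_y(\mathbf 1[u>t])\,dt$. Thresholding a minimizer just below 1 therefore gives a binary minimizer that is no larger. So $u_y(\lambda,h)$ is binary, and one minimum $s$–$t$ cut finds it.

**Lemma 3.** *For every $\lambda$, $\ \mathbb E_h\|u_y(\lambda,h)-u_{y'}(\lambda,h)\|\le\|y-y'\|/\eta$.*

*Proof.* By passing through $y\vee y'$, we may assume $y\le y'$. Let $u,u'$ be the two least minimizers. The function $\Phi_{y'}-\Phi_y$ is nonincreasing in each coordinate, so
$$\Phi_y(u\vee u')-\Phi_y(u')\ge\Phi_{y'}(u\vee u')-\Phi_{y'}(u')\ge0.$$
By (2), $u\wedge u'$ minimizes $\Phi_y$. Hence $u\le u'$, and $\|u-u'\|=\sum_i u'_i-\sum_i u_i$.

Now set
$$V_y(\lambda,h)=\min_v\Big(\|v-y\|-h\sum_iv_i+\lambda\,\mathrm{Err}(v)\Big).$$
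This function is concave in $h$ with supergradient $-\sum_iu_i$. It follows that
$$\mathbb E_h\sum_iu_i=\frac{V_y(\lambda,-\eta)-V_y(\lambda,\eta)}{2\eta}.$$
Subtract this from the same identity for $y'$, and use $|V_y-V_{y'}|\le\|y-y'\|$. ∎

When $m=0$, we minimize $c_h$ over the lattice $\{u:\mathrm{Err}(u)=0\}$ instead. Everything above applies unchanged.

**Example.** Suppose a fraction $x$ of the applicants of Section 1 is labeled 1. The tilted optimum is all ones exactly when $h>1-2x$. One correction changes the probability of this event by at most $1/(\eta n)$, so at most $1/\eta$ labels change in expectation.

### 3.2 Choosing the Multiplier

Assume $m>0$. Define the averaged dual function and its maximum by
$$D_y(\lambda)=\mathbb E_h\min_u\Phi_y(u)-\lambda m=\mathbb E_hV_y(\lambda,h)-\lambda m,\qquad k_y=\max_{\lambda\ge0}D_y(\lambda).$$
The two expressions for $D_y$ agree because $\mathbb Eh=0$.

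The function $D_y$ is concave and Lipschitz, with $D_y(0)=0$. Substituting $u=0$ gives $D_y(\lambda)\le n-\lambda m$, and substituting an LP optimum gives $k_y\le\mathrm{LP}(y)$. Moreover,
$$|D_y(\lambda)-D_{y'}(\lambda)|\le\|y-y'\|,\qquad |k_y-k_{y'}|\le\|y-y'\|.\tag{3}$$

If $y$ is feasible, then $k_y=0$. Otherwise $k_y>0$, because $y$ itself minimizes $\Phi_y$ for small $\lambda$, and then $D_y(\lambda)=\lambda(\mathrm{Err}(y)-m)$. For infeasible $y$, define the *window*
$$I_y=[a,b]=\{\lambda\ge0:D_y(\lambda)\ge(1-\eta)k_y\}.$$
We drop the subscript $y$ when it is clear, and write $F(\lambda)=\mathbb E_h\,c_h(u_y(\lambda,h))$.

**Lemma 4.** *If $\lambda$ is uniform on $I$ and independent of $h$, then $\mathbb E\,\mathrm{Err}(u_y(\lambda,h))=m$ and $\mathbb EF(\lambda)\le(1+\eta)k$.*

*Proof.* The number $\mathbb E_h\mathrm{Err}(u_y(\lambda,h))-m$ is a supergradient of $D$ at $\lambda$, so it equals $D'(\lambda)$ almost everywhere. Its integral over $I$ is $D(b)-D(a)=0$.

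It also follows that $F=D-\lambda D'$ almost everywhere. Integration by parts gives
$$\int_a^bF=2\int_a^bD-(b-a)(1-\eta)k\le(b-a)(1+\eta)k.\qquad∎$$

### 3.3 Stability of the Multiplier

Changing the input moves the ends of the window. Near the right end, the minimizer may flip far more than $k$ labels, so it is not enough to bound how far the ends move. The next lemma also bounds the flips made there.

**Lemma 5.** *For $0<s\le\eta k$, let $J=\{\lambda\in I:D(\lambda)<(1-\eta)k+s\}$. Then*
$$\frac{|J|}{|I|}\le\frac{s}{\eta k}\qquad\text{and}\qquad\frac1{|I|}\int_JF\le\frac{2s}{\eta}.$$

*Proof.* Let $\lambda^*$ maximize $D$. Shrink $I$ toward $\lambda^*$ by the factor $1-s/(\eta k)$. By concavity the result is disjoint from $J$, which gives the first bound.

Concavity and $D(0)=0$ also give $D((1-\eta)\lambda^*)\ge(1-\eta)k$. Thus $a\le(1-\eta)b$, that is, $|I|\ge\eta b$.

To the left of $\lambda^*$ we have $-\lambda D'\le0$. On the part of $J$ to its right, $D$ decreases by at most $s$ in total, so $-\lambda D'$ integrates to at most $bs$. Hence $\int_JF\le k|J|+bs\le2s|I|/\eta$. ∎

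We make two runs agree on $\lambda$ by correlated sampling [4, 17]. The seed contains a unit-rate Poisson process on $(0,\infty)^2$, independent of $h$. Let $\mathrm{Pick}(I)$ be the first coordinate of its lowest point above the interval $I$. This is uniform on $I$.

**Lemma 6.** *Let $\lambda=\mathrm{Pick}(I)$ and $\lambda'=\mathrm{Pick}(I')$. Then $\Pr[\lambda\ne\lambda']=|I\triangle I'|/|I\cup I'|$, and every $F\ge0$ satisfies*
$$\mathbb E\big[F(\lambda)\mathbf 1_{\lambda\ne\lambda'}\big]\le\frac1{|I|}\int_{I\setminus I'}F+\frac{|I'\setminus I|}{|I'|}\,\mathbb EF(\lambda).$$

*Proof.* The picks agree exactly when the lowest point above $I\cup I'$ lies above $I\cap I'$. Restricted to disagreement, $\lambda$ therefore has density $1/|I|$ on $I\setminus I'$. On $I\cap I'$ it has density $1/|I|-1/|I\cup I'|\le|I'\setminus I|/(|I||I'|)$. ∎

### 3.4 Putting the Pieces Together

> **Algorithm 1: TiltFlip**, with $0<\varepsilon\le1$ and $\eta=\varepsilon/3$.
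>
> 1. If $y$ is feasible, return $y$.
> 2. Read the tilt $h$ from the seed.
> 3. If $m=0$, return the least minimizer of $c_h$ subject to $\mathrm{Err}=0$.
> 4. Otherwise return $u_y(\mathrm{Pick}(I_y),h)$.

**Theorem 7.** *For every $W$ and $m$, TiltFlip maps binary inputs to binary outputs. For all $y,y'\in[0,1]^n$, it satisfies*
$$\mathbb E\,\mathrm{Err}(R(y))\le m,\qquad \mathbb E\|R(y)-y\|\le(1+\varepsilon)\mathrm{LP}(y),\qquad \mathbb E\|R(y)-R(y')\|\le\frac{80}{\varepsilon}\|y-y'\|.$$

*Proof.* If $m=0$, comparison with an LP optimum gives $\mathbb E\,c_h(R(y))\le\mathrm{LP}(y)$. The claims then follow from (1) and Lemma 3.

Let $m>0$. Lemma 4 gives the first claim. Together with (1), it gives
$$\mathbb E\|R(y)-y\|\le\frac{1+\eta}{1-\eta}\,k_y\le(1+\varepsilon)k_y,\tag{4}$$
which implies the second.

For the third claim, write $\delta=\|y-y'\|>0$, $k=k_y$ and $k'=k_{y'}$. We always have
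$$\|R(y)-R(y')\|\le\|R(y)-y\|+\delta+\|R(y')-y'\|.\tag{5}$$

**Case 1: $2\delta\ge\eta\min(k,k')$.** By (3), $k+k'\le4\delta/\eta+\delta$. By (4) and (5), the expected distance is at most $\delta+2(k+k')\le9\delta/\eta$.

**Case 2: $2\delta<\eta\min(k,k')$.** Both inputs are infeasible. Let $I,I'$ be their windows and $\lambda,\lambda'$ their picks. By (3), $I\setminus I'$ lies in the set $J$ of Lemma 5 for $y$ with $s=2\delta$. Likewise, $I'\setminus I$ lies in the corresponding set for $y'$. Since $k\le(1+\eta/2)k'$, Lemmas 4–6 give
$$\mathbb E\big[F(\lambda)\mathbf 1_{\lambda\ne\lambda'}\big]\le\frac{4\delta}\eta+\frac{2\delta}{\eta k'}(1+\eta)k\le\frac{8\delta}\eta.$$
By (1) and the independence of $h$, we get $\mathbb E[\|R(y)-y\|\mathbf 1_{\lambda\ne\lambda'}]\le12\delta/\eta$. The same bound holds for $y'$.

By (5), the event $\lambda\ne\lambda'$ thus contributes at most $24\delta/\eta+\delta$ to the expected distance. By Lemma 3, the event $\lambda=\lambda'$ contributes at most $\delta/\eta$. The total is at most $26\delta/\eta=78\delta/\varepsilon$. ∎

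By Lemma 2, the order $1/\varepsilon$ cannot be improved once $n\ge1/\varepsilon$.

**Complexity analysis.** Take binary $y$ and rational $W,m,\varepsilon$, and assume that uniform reals can be sampled. A labeling $u$ with $p$ upward and $q$ downward flips has value $(1-h)p+(1+h)q+\lambda\,\mathrm{Err}(u)$. So $\min\Phi_y$ is the lower envelope of at most $(n+1)^2$ planes over $(\lambda,h)\in[0,n/m]\times[-\eta,\eta]$.

We compute this envelope in the manner of Eisner and Severance [8]. Start with the plane of $y$. Solve a minimum cut at each vertex of the current envelope, and add a plane whenever it improves the envelope. Each pair $(p,q)$ is added at most once. When no vertex improves, concavity shows that the envelope is exact.

Integrating over $h$ gives $D_y$ as an explicit piecewise quadratic function, and hence gives $I_y$. To evaluate $\mathrm{Pick}$, keep a separate random stream for each dyadic strip $[2^j,2^{j+1})$. Scan the strips meeting $I_y$ from the bottom. Since $|I_y|\ge\eta b$, an expected $O(1/\eta)$ points are rejected. The total expected time is polynomial.

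### 3.5 Meeting a Relaxed Limit in Every Run

A guarantee for each run is also compatible with stability if the limit has some slack. Up to the factor $1+\varepsilon$, we match the trade-off that Hayrapetyan et al. [15] obtained for bounded-capacity cuts without stability.

**Theorem 8.** *For $\varepsilon,\gamma\in(0,1]$, there is a polynomial-time repair with sensitivity $O(1/(\varepsilon\gamma))$ that always has error at most $(1+\gamma)m$ and always makes at most $(1+\varepsilon)(1+1/\gamma)\mathrm{LP}(y)$ flips.*

*Proof.* Put $\eta=\varepsilon/5$ and $\ell=\mathrm{LP}(y)$. If $m=0$, use step 3 of Algorithm 1 and apply (1) and Lemma 3. If $\ell=0$, return $y$.

Otherwise let $\lambda_0=(1+\eta)\ell/(\gamma m)$ and $\lambda=\mathrm{Pick}([\lambda_0,(1+\eta)\lambda_0])$, and return $u=u_y(\lambda,h)$. Comparison with an LP optimum gives
$$(1-\eta)\|u-y\|+\lambda\,\mathrm{Err}(u)\le(1+\eta)\ell+\lambda m.$$
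Both per-run bounds follow, since $(1+\eta)^2/(1-\eta)\le1+\varepsilon$.

Now let $\delta=\|y-y'\|$, and assume by symmetry that $\mathrm{LP}(y')\le\ell$. By (5), the outputs differ by at most $\delta+8\ell/\gamma$. This suffices if $\delta\ge\eta\ell$. Otherwise $\mathrm{LP}(y')\ge\ell-\delta>0$, and Lemma 6 gives $\Pr[\lambda\ne\lambda']\le3\delta/(\eta\ell)$. With Lemma 3, the expected distance is at most $\delta/\eta+\delta+24\delta/(\eta\gamma)$. ∎

## 4 Beyond Binary Labels

Zhang et al. propose regression and multi-class classification as extensions. For stability, the two behave in opposite ways.

**Corollary 9.** *For every $W$, $m$ and $\varepsilon\in(0,1]$, there is a deterministic map $\bar R$ from $[0,1]^n$ onto its feasible subset that is $(80/\varepsilon)$-Lipschitz in $\ell_1$ and satisfies $\|\bar R(y)-y\|\le(1+\varepsilon)\mathrm{LP}(y)$.*

*Proof.* Take $\bar R(y)=\mathbb ER(y)$ in Theorem 7, and use the convexity of $\mathrm{Err}$ and of the norm. ∎

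In geometric terms, every total variation ball of every weighted graph is a Lipschitz retract of the $\ell_1$ cube, with an absolute constant.

For labels in $\{0,1,2\}$, we use Hamming distance and $\mathrm{Err}(z)=\sum_{i<j}W_{ij}[z_i\ne z_j]$.

**Theorem 10.** *For each $\rho\ge1$, there are $c_\rho>0$ and arbitrarily large three-class instances on which every $\rho$-approximate repair that meets the limit in expectation has sensitivity at least $c_\rho n$.*

Appendix D gives the proof, in which the third label is used to encode parity checks.

## 5 Related Work

The optimization problem and its LP come from [25], where the input labels are held fixed. Huang and Vishnoi [16] study the stability of classifiers trained under fairness constraints, rather than that of a data repair.

The closest algorithms come from work on sensitivity [22] and Lipschitz continuity [18]. For minimum $s$–$t$ cut, Varma and Yoshida [22] obtain additive error and average sensitivity $O(n^{2/3})$. Liu et al. [19] obtain pointwise Lipschitz constant $O(n/\lambda_2)$, where $\lambda_2$ is the algebraic connectivity. Both perturb edges and use strongly convex regularization. Theorem 7 perturbs labels and handles a global constraint, and its bound involves no parameter of the graph.

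Fleming and Yoshida [9] prove polynomial sensitivity lower bounds through PCPs. Yoshida and Zhang [24] derive lower bounds from locally testable codes, and Wang and Yoshida [23] classify Boolean constraint problems by stability. Theorem 10 is close in spirit to [24]. It also uses the non-submodularity of three-terminal cuts, exploited by Dahlhaus et al. [6]. Theorem 1 concerns a single fixed submodular constraint, whose relaxation is stable by Corollary 9.

Several of our tools are borrowed. Lemma 3 combines Topkis's monotonicity argument [21] with integration over a uniform field. The latter is familiar from the random-field Ising model [1]; see also [5] for the link between order preservation and $\ell_1$ contraction. Drawing a parameter from an interval proportional to the optimum, as in Theorem 8, follows [18]. Part 1 of Theorem 1 uses an overlap gap in the sense of Gamarnik and Sudan [11], and Frieze's method [10] of boosting a weak second moment bound by concentration.

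## 6 Conclusion and Future Work

Similar datasets can be given similar near-optimal repairs on every similarity graph, provided the limit holds in expectation. The optimal sensitivity is then $\Theta(1/\varepsilon)$. For small $\varepsilon$, enforcing the same limit in every run raises it to $\Theta(n)$.

We have not determined the sensitivity of strict repairs with a large constant approximation factor, which lies between order $\log n$ and order $n$. Theorems 1 and 10 use general weighted matrices, and we leave open whether they hold for nearest-neighbor graphs. Changes to $W$ and an empirical evaluation are also left for future work.

## References

1. M. Aizenman, J. Wehr. Rounding effects of quenched randomness on first-order phase transitions. *Comm. Math. Phys.*, 1990.
2. N. Alon, J. Spencer. *The Probabilistic Method*. Wiley. Section 7.7.
3. B. Bollobás. *Combinatorics*. Cambridge University Press, 1986.
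4. A. Broder. On the resemblance and containment of documents. *SEQUENCES*, 1997.
5. M. Crandall, L. Tartar. Some relations between nonexpansive and order preserving mappings. *Proc. AMS*, 1980.
6. E. Dahlhaus, D. Johnson, C. Papadimitriou, P. Seymour, M. Yannakakis. The complexity of multiterminal cuts. *SIAM J. Comput.*, 1994.
7. C. Dwork, M. Hardt, T. Pitassi, O. Reingold, R. Zemel. Fairness through awareness. *ITCS*, 2012.
8. M. Eisner, D. Severance. Mathematical techniques for efficient record segmentation in large shared databases. *J. ACM*, 1976.
9. N. Fleming, Y. Yoshida. Sensitivity lower bounds for approximation algorithms. arXiv:2411.02744.
10. A. Frieze. On the independence number of random graphs. *Discrete Math.*, 1990.
11. D. Gamarnik, M. Sudan. Limits of local algorithms over sparse random graphs. *Ann. Probab.*, 2017.
12. L. Harper. Optimal assignments of numbers to vertices. *J. SIAM*, 1964.
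13. S. Hart. A note on the edges of the $n$-cube. *Discrete Math.*, 1976.
14. W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA*, 1963.
15. A. Hayrapetyan, D. Kempe, M. Pál, Z. Svitkina. Unbalanced graph cuts. *ESA*, 2005.
16. L. Huang, N. Vishnoi. Stable and fair classification. arXiv:1902.07823.
17. J. Kleinberg, É. Tardos. Approximation algorithms for classification problems with pairwise relationships. *J. ACM*, 2002.
18. S. Kumabe, Y. Yoshida. Lipschitz continuous algorithms for graph problems. *FOCS*, 2023.
19. Q. Liu, G. Velegkas, Y. Yoshida, F. Zhou. Pointwise Lipschitz continuous graph algorithms. arXiv:2405.08938.
20. M. Sipser, D. Spielman. Expander codes. *IEEE Trans. Inf. Theory*, 1996.
21. D. Topkis. Minimizing a submodular function on a lattice. *Oper. Res.*, 1978.
22. N. Varma, Y. Yoshida. Average sensitivity of graph algorithms. arXiv:1904.03248.
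23. C. Wang, Y. Yoshida. Stability dichotomies for Boolean constraint satisfaction problems. arXiv:2609.32357.
24. Y. Yoshida, Z. Zhang. Sensitivity lower bounds via locally testable codes. arXiv:2606.31657.
25. H. Zhang, K. H. Tae, J. Park, X. Chu, S. E. Whang. iFlipper: Label flipping for individual fairness. arXiv:2209.07047.

## A Clusters Force Sensitivity

Theorems 1 and 10 both rest on the following lemma. It holds for any label set under Hamming distance.

**Lemma 11.** *Let inputs $y^\sigma$ be indexed by $\sigma\in\{0,1\}^N$, with adjacent indices giving inputs at distance at most $s$. Let $C_1,C_2,\dots$ be sets of labelings at mutual distance at least $\Delta$, each assigned a center $\sigma_j\in\{0,1\}^N$. Let $0<\theta<1/4$ and $N\ge\theta^{-3}$.*

*Suppose that, with probability at least $1/2$ over a uniform $\sigma$ and the seed, $R(y^\sigma)$ lies in some $C_j$ with $\|\sigma-\sigma_j\|\le(1/2-2\theta)N$. Then $R$ has sensitivity $L\ge\theta^2\Delta/(4s)$.*

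*Proof.* Put $\phi_j(z)=\max(0,1-2\,\mathrm{dist}(z,C_j)/\Delta)$. At each $z$, at most one $\phi_j$ is nonzero. Let $\psi_j(\sigma)$ equal 1 up to distance $(1/2-2\theta)N$ from $\sigma_j$, vanish beyond distance $(1/2-\theta)N$, and be linear in the distance in between.

Define $g_j(\sigma)=\psi_j(\sigma)\,\mathbb E\phi_j(R(y^\sigma))$. By hypothesis, $\sum_j\mathbb E_\sigma g_j\ge1/2$. For adjacent $\sigma,\sigma'$,
$$\sum_j|g_j(\sigma)-g_j(\sigma')|\le\frac1{\theta N}+\frac{4sL}\Delta.\tag{6}$$

By Hoeffding's inequality [14], the support of $g_j$ has measure at most $e^{-2\theta^2N}$. The edge-isoperimetric inequality [3, 12, 13] says that at least $|A|\log_2(2^N/|A|)$ edges leave any set $A\subseteq\{0,1\}^N$. So, for $t\ge0$, a uniformly random edge crosses the boundary of $\{g_j>t\}$ with probability at least $4\theta^2\Pr[g_j>t]$.

Integrate over $t$ and sum over $j$. The left side of (6) then averages at least $2\theta^2$ over edges. Since $1/(\theta N)\le\theta^2$, the claim follows. ∎

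## B Proof for Theorem 1

We first encode a hypergraph as a similarity matrix. Hyperedges may be repeated.

**Lemma 12.** *Take a hypergraph with $M$ hyperedges and an integer $1\le\tau\le M$. Assign a nonempty block of examples to each vertex, each hyperedge, and two anchors $A_0,A_1$. There is a pair $(W,m)$ with these properties.*

- *Every feasible binary labeling is constant on blocks.*
- *Suppose a block-constant labeling gives label 0 to $A_0$ and label 1 to $A_1$. Let $T$ and $X$ be the vertices and hyperedges labeled 1. The labeling is feasible exactly when $|X|\ge\tau$ and every $e\in X$ is contained in $T$.*

*Proof.* Choose one representative from each block. For each of the $\iota$ incidences $v\in e$, add weight $M$ to the pairs $\{e,v\}$, $\{e,A_0\}$ and $\{v,A_1\}$. With the anchors labeled as stated, these three pairs contribute $3M$ if $e\in X$ and $v\notin T$, and $M$ otherwise.

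Also add weight 1 to each pair $\{e,A_1\}$. The error is then $M\iota+M-|X|$, plus $2M$ for each incidence with $e\in X$ and $v\notin T$. Set $m=M\iota+M-\tau$, and connect each block internally with edges of weight $m+1$. ∎

**Proof of parts 2 and 3.** Use the vertex set $[N]\times\{0,1\}$, with a hyperedge $e_x=\{(i,x_i):i\in[N]\}$ for each $x\in\{0,1\}^N$, and take $\tau=1$. Vertex blocks have size 1, hyperedge blocks have size $B=\lfloor N/(8\rho)\rfloor$, and anchors have size $N$. Thus $N=\Theta(\log n)$.

The input $y^\sigma$ has label 1 exactly on $A_1$ and the vertices of $e_\sigma$. Flipping the block of $e_\sigma$ shows that $\mathrm{OPT}\le B$. So, with probability at least $1/2$, the repair makes at most $N/4$ flips. In that event the anchors keep their labels, $X$ is nonempty, and every $e_x\in X$ has $\|x-\sigma\|\le N/4$.

Group these outputs by $X$, and take any $x$ with $e_x\in X$ as the center. Lemma 11, with $s=2$, $\Delta=B$ and $\theta=1/8$, gives $L\ge B/512$. This proves part 2.

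A repair that leaves feasible inputs unchanged is $(L+1)$-approximate, by comparison with a nearest feasible input. Take $\rho=\sqrt N$ above. Either $L>\sqrt N-1$, or the bound $L\ge B/512$ applies. This proves part 3. ∎

Part 1 needs exponentially many clusters from only linearly many hyperedges. Put $\xi=1/100$ and $\beta=\xi/4$, and identify subsets of $[N]$ with bit strings.

**Lemma 13.** *There is an integer $r\ge3$ such that, for all large even $N$, there are a hypergraph on $[N]$ with at most $2^rN$ hyperedges and an integer $1\le\tau\le N$ with the following properties. Call a set* heavy *if it contains at least $\tau$ hyperedges.*

- *(a) Every heavy set has size at least $(1-9\xi^2/r)N/2$.*
- *(b) No two heavy sets of size at most $(1+1/(5r))N/2$ have distance in $[\beta N,2\beta N]$.*
- *(c) At least $9/10$ of all $\sigma\subseteq[N]$ are within distance $(1/2-\xi)N$ of a heavy set of size $N/2$.*

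**Proof of part 1.** Apply Lemma 12 to this hypergraph. Vertex blocks have size $5r+1$, hyperedge blocks have size 1, and anchors have size at least $5rN$. By adjusting an anchor, we obtain any large $n$ with $N=\Theta(n)$.

The input $y^\sigma$ has label 1 exactly on $A_1$ and on the first example in the block of each $i\in\sigma$. A feasible output that preserves the anchors makes
$$5r|T|+|T\triangle\sigma|+|X|$$
flips. For $\sigma$ as in (c), it follows that $\mathrm{OPT}\le5rN/2+(1/2-\xi)N+\tau\le4rN$.

Set $\varepsilon_0=\xi/(160r)$. A strict repair never makes fewer than $\mathrm{OPT}$ flips, and its expected excess is at most $\xi N/40$. So, with probability at least $9/10$, the excess is at most $\xi N/4$. In that event there are fewer than $5rN$ flips. Hence the anchors are preserved, $T$ is heavy, and
$$5r(|T|-N/2)+|T\triangle\sigma|\le(1/2-3\xi/4)N.$$
This gives $|T|\le(1+1/(5r))N/2$. Together with (a), it also gives
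$$|T\triangle\sigma|\le(1/2-3\xi/4+22.5\xi^2)N\le(1/2-\xi/2)N.$$

By (b), being at distance less than $\beta N$ is an equivalence relation on the heavy sets within this size bound. Distinct classes are more than $2\beta N$ apart. Group the outputs by the class of $T$, and take any member of the class as its center.

With probability at least $0.81$, the output lies in a group whose center is within $(1/2-\xi/4)N$ of $\sigma$. Lemma 11, with $s=1$, $\Delta=2\beta N$ and $\theta=\xi/8$, gives $L=\Omega(n)$. ∎

## C Proof for Lemma 13

Let $H$ be the binary entropy in nats. Choose $\mu\in(1/5,1/4)$ such that
$$\Lambda:=\mu-1-\ln\mu=\ln2-3\xi^2.$$
Let $\zeta=\xi^2/2$ and $\tau=\lceil(1-\zeta)N\rceil$. We take $r$ to be a large constant and then let $N$ grow.

Select each tuple of $[N]^r$ independently with probability $q=\mu N(2/N)^r$. The entries of each selected tuple form a hyperedge. The expected number of hyperedges is $\mu2^rN$, so there are at most $2^rN$ with probability at least $3/4$. It remains to show that each of (a), (b) and (c) holds with probability $1-o(1)$.

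Let $p(T)$ count the hyperedges inside $T$, and put $x(T)=(2|T|/N)^r$. Then $p(T)$ is binomial with mean $\mu x(T)N$. Markov's inequality, applied to $\mu^{-p(T)}$ and $\mu^{-p(T)-p(T')}$, gives
$$\Pr[p(T)\ge t]\le\mu^te^{(1-\mu)x(T)N},\tag{7}$$
$$\Pr[p(T)\ge t,\ p(T')\ge t]\le\mu^{2t}e^{[(1-\mu)(x(T)+x(T'))+4x(T\cap T')]N}.\tag{8}$$
For (8) we used $\mu^{-2}-1=2(\mu^{-1}-1)+(\mu^{-1}-1)^2$ and $\mu(\mu^{-1}-1)^2\le4$. Note also that $\mu^Ne^{(1-\mu)N}=e^{-\Lambda N}$ and $\mu^\tau\le\mu^Ne^{\xi^2N}$.

**Step 1: property (a).** If $x(T)\le1-8\xi^2$, then by (7), $T$ is heavy with probability at most
$$e^{(-\Lambda+\xi^2-6\xi^2)N}=2^{-N}e^{-2\xi^2N}.$$
A union bound excludes all such sets. Every other set has $2|T|/N\ge(1-8\xi^2)^{1/r}\ge1-9\xi^2/r$.

**Step 2: property (b).** Take two sets with the sizes and distance described in (b). They satisfy $x(T),x(T')\le e^{1/5}<1.23$ and $x(T\cap T')\le e^{1/5-\beta r}$. By (8), for large $r$ both are heavy with probability at most
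$$\exp\big[(-2\Lambda+2\xi^2+0.368+4e^{1/5-\beta r})N\big]\le e^{-N}.$$
There are at most $e^{(\ln2+H(2\beta))N}\le e^{0.73N}$ such pairs, so a union bound applies.

**Step 3: property (c).** Fix $\sigma$ with $\big||\sigma|-N/2\big|\le N^{2/3}$. All but an $o(1)$ fraction of sets satisfy this. At least $e^{(H(1/2-\xi)-o(1))N}$ sets of size $N/2$ lie within distance $(1/2-\xi)N$ of $\sigma$, and
$$H(1/2-\xi)\ge\ln2-2.1\xi^2=\Lambda+0.9\xi^2.$$

Fix $\beta'\in(0,1/2)$ with $H(\beta')\le\xi^2/2$. Greedily choose a family $\mathcal T$ of at least $e^{\Lambda N}$ of these sets, at mutual distance at least $\beta'N$. Distinct members satisfy $x(T\cap T')\le\kappa:=(1-\beta')^r$.

Since $r\ge3$, each $T\in\mathcal T$ has
$$\pi:=\Pr[p(T)\ge N]\ge(1-o(1))\frac{(\mu N)^Ne^{-\mu N}}{N!}=e^{-\Lambda N-o(N)}.$$
Let $Z=\max_{T\in\mathcal T}p(T)$. Apply the second moment method to the number of $T\in\mathcal T$ with $p(T)\ge N$. Using (8) with $t=N$, we obtain
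$$\Pr[Z\ge N]\ge\Big(\frac1{|\mathcal T|\pi}+\frac{e^{(-2\Lambda+4\kappa)N}}{\pi^2}\Big)^{-1}\ge e^{-4\kappa N-o(N)}.$$

We boost this with Talagrand's inequality, in the following form [2]. Suppose a function $Z$ of independent coordinates changes by at most 1 when one coordinate changes. Suppose also that, whenever $Z\ge j$, some $j$ coordinates certify this. Then
$$\Pr[Z\le j-t\sqrt j]\,\Pr[Z\ge j]\le e^{-t^2/4}.$$

Our $Z$ meets both conditions. Taking $j=N$ and $t=\zeta\sqrt N$ gives
$$\Pr[Z<\tau]\le e^{-(\zeta^2/4-4\kappa-o(1))N}.$$
For large $r$ this tends to zero, uniformly in $\sigma$. Markov's inequality, applied to the fraction of $\sigma$ that fail, gives (c). ∎

## D Proof for Theorem 10

**Step 1: a code.** Put $\delta=1/(160\rho)$. Expander codes [20] provide constants $d$ and $0<\beta\le1/8$ with the following property. For infinitely many $N$, there is a matrix $P$ over $\mathbb F_2$ with $N$ columns, at most $\delta N$ rows and at most $d$ ones per row, such that
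$$|Px|\ge|x|\quad\text{whenever }|x|\le2\beta N.$$
Here $|\cdot|$ is Hamming weight.

Every word is within $\delta N$ of a codeword, because its syndrome is a sum of at most $\operatorname{rank}P$ columns. Two words with $|Px|<\beta N/2$ are at distance less than $\beta N$ or more than $2\beta N$. Such words therefore form classes of diameter less than $\beta N$, at mutual distance more than $2\beta N$.

**Step 2: encoding the checks.** Take three anchors labeled 0, 1 and 2. Edges to the anchors realize any function of one example's label, up to an additive constant. In particular, a large penalty can confine an example to two labels.

Suppose labels $z,z'$ are confined to pairs that share only the label $c$. Then
$$2[z\ne z']+[z=c]+[z'=c]-2=([z=c]-[z'=c])^2.$$
Impose this penalty along a path of four examples confined to $\{0,1\}$, $\{1,2\}$, $\{2,0\}$ and $\{0,1\}$. At zero penalty, the last label is the negation $\bar x$ of the first label $x$.

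We can now realize any quadratic function of bits, because
$$-2xx'=[x\ne x']-x-x',\qquad 2xx'=[\bar x\ne x']+x+x'-1.$$
For each check $Q$, realize $(\sum_{i\in Q}x_i-2\sum_{j\le d}b_j)^2$ with fresh auxiliary bits $b_j$. Give the negation penalties much larger integer weights than this quadratic, and the confinement penalties larger weights still.

Each check then has a constant-size gadget with a nonnegative integer penalty. Its auxiliary examples can make the penalty zero exactly when the examples in $Q$ carry bits of even parity. When the anchors keep their labels, the total error is the sum of the penalties plus a fixed number. Let $m$ be that number, so that $0<m=O(N)$. There are at most $c_1N$ auxiliary examples, for a constant $c_1$.

**Step 3: the instance.** Replace each of the $N$ code bits by a block of $B=\lceil c_1/\delta\rceil$ examples. Replace each anchor by a block of $CBN$ examples, where $C$ is a large constant. Connect each block internally with edges of weight $Cm$. Then $n=O(N)$.

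In $y^\sigma$, block $i$ has label $\sigma_i$, the anchors have their own labels, and the auxiliary examples have label 0. Moving to a nearest codeword shows that $\mathrm{OPT}\le2B\delta N$. The repair therefore makes at most $BN/80$ flips in expectation.

Let $G$ be the event that the output is constant on blocks and preserves the anchors. Markov's inequality, applied to the error and to the flips, gives $\Pr[G]\ge1-2/C$. On $G$, read a word $x$ from the bit blocks, treating label 2 as 0. The error is then at least $m+|Px|$. Since the expected error is at most $m$,
$$\mathbb E\big[|Px|\,\mathbf 1_G\big]\le2m/C.$$

For large $C$, it follows that with probability at least $1/2$ the event $G$ holds, $|Px|<\beta N/2$, and there are at most $BN/8$ flips. The last condition gives $\|x-\sigma\|\le N/8$.

Group the outputs by the class of $x$, and take any member of the class as its center. In the event above, the center is within $N/4$ of $\sigma$. Lemma 11, with $s=B$, $\Delta=2\beta BN$ and $\theta=1/8$, gives $L\ge\beta N/128=\Omega(n)$. ∎
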